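# Tweedle: Online Activity Maximization with General Losses, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A social platform can raise its activity by paying for a few actions that set off many others. The Cheshire algorithm of Zarezade et al. finds the optimal incentives when the loss is quadratic with nonnegative weights and influence is static and decays exponentially. Can one still find them for other losses and other forms of influence?

In this paper, we allow any bounded, time-varying Hawkes kernel, any loss on the history with bounded second differences, and strongly convex incentive costs, including constraints. We associate a spectral quantity $\rho$ with each instance. If $\rho<1$, there is a unique optimal intensity, and we give an exact simulation formula for it. In the quadratic case the formula is explicit, and the optimal value is finite if and only if $\rho<1$.

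We then design an online algorithm, Tweedle, for capped incentive rates. At any fixed accuracy, it runs in time polynomial in the number of users and the other size parameters. For separable costs, such an approximation scheme exists whenever $\rho\le1$, while approximation is NP-hard under any bound on $\rho$ larger than one.

## 1 Introduction

Posts in a social network draw replies and shares, which draw further ones. A platform that can incentivize some actions therefore has indirect control over many more. It may want to raise total activity, keep every community alive, or hold activity near a target. For which of these goals can it compute a nearly optimal policy that reacts to what users do?

Farajtabar et al. [3] shaped expected activity with deterministic incentives, and later with incentives revised in stages [4]. Zarezade et al. [1, 2] obtained a closed-loop solution: the optimal incentive intensity is affine in the users' intensities, with a gain given by a matrix Riccati equation. Their theorem requires a single exponential kernel, a static influence matrix, and quadratic losses with nonnegative weights. It also presupposes that the Riccati solution exists over the whole time window. They leave open other losses, such as the minimax loss, and time-varying influence, and they identify nonnegativity of the control as an obstacle.

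More recent work treats general kernels by approximating them with mixtures of exponentials [6, 7]. This leaves a control problem whose dimension grows with the number of users. Bielecki et al. [7] solve that problem with neural networks, whose error they assess numerically. We know of no earlier algorithm with a polynomial running time and a near-optimality guarantee for general losses.

In this paper, we address both questions left open in [1]. We define a number $\rho$ that compares the curvature of the loss, amplified by cascades, with the curvature of the incentive cost. For $\rho<1$ we find the optimal intensity (Theorem 7) and, when rates are capped, approximate it in polynomial time (Theorem 9). The constant $1$ cannot be increased in either result (Theorems 7 and 10). The loss need not be convex, concave, smooth, monotone or Markovian. Two steps make this possible:

**I.** The Riccati equation remains useful when the value function is not quadratic. Its solution bounds all second differences of the value function, uniformly over histories.

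**II.** The value of one extra action is the expected difference in reward between two coupled copies of the network that receive the same incentives. This identity can be evaluated recursively. By step I, errors decay geometrically with the depth of the recursion, at a rate that depends only on $\rho$.

### 1.1 Further related work

Wang et al. [5] handle general state costs with a variational, sampling-based policy. Control of marked point processes through backward equations is developed in [10]. Dynamic programming for Hawkes systems is studied in [8, 9]. The latter paper concerns optimal stopping and, like ours, uses a counting measure as the state. Riccati equations with memory are known for linear-quadratic Volterra control with Brownian noise [11, 12], and our Lemma 4 is a point process counterpart.

Several of our tools have precedents. Majorizing a Hamilton–Jacobi equation by a solvable one goes back at least to Brydges and Kennedy [13]. Hessian bounds for many-agent diffusion control appear in [14]. Linearizing the difference of two solutions is standard for backward equations [15], and comparing paths with and without one event is the idea of phantom perturbation analysis [16].

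Recursive simulation underlies sparse sampling [17], where discounting limits the depth, and multilevel Picard methods [18], which can suffer from the curse of dimensionality on control problems [19]. Our dichotomy is in the spirit of the one of Weitz [20] and Sly [21] for counting independent sets.

## 2 Preliminaries

In this section, we fix notation for functions of histories and recall the cascade structure of Hawkes processes.

### 2.1 Temporal point processes

An *action* is a point $x=(t_x,i_x)$ of $X=(0,T]\times[n]$, which carries Lebesgue measure times counting measure. A *history* $h$ is a finite counting measure on $X$. It has $|h|$ points, and $0$ denotes the empty history. We write
$$D_xF(h)=F(h+\delta_x)-F(h).$$

A time in place of an action denotes the vector over users. Thus $f(t)=(f(t,i))_{i\le n}$ and $D_tF=(D_{(t,i)}F)_{i\le n}$. Absolute values and inequalities of vectors are entrywise. Kernels on $X$ are identified with integral operators on $L^2(X)$. All functions are Borel.

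A process *started from $h$ at time $t$* has state $Z_s$ equal to $h$ plus the points generated in $(t,s]$. We allow $h$ to contain points later than $t$. If the intensity is a nonnegative function $\nu(s,Z_{s-})=O(1+|Z_{s-}|)$, then a linear birth process dominates $|Z_s|$, so the process exists and has all moments. We use Dynkin's formula in the following form (proven in Appendix A).

**Proposition 1.** *Let $f_t(h)=f_T(h)+\int_t^Ta_s(h)\,ds$ for all $t,h$, where $f$ and $a$ are bounded by a polynomial in $|h|$. For a process as above,*
$$f_t(h)=\mathbb E\Big[f_T(Z_T)+\int_t^T\big(a_s-\nu^\top D_sf_s\big)(Z_s)\,ds\Big].$$
*This also holds for any predictable intensity $\nu$ with $\mathbb E\big[|Z_T|^2+\int\|\nu\|^2ds\big]<\infty$, provided $f,a=O(1+|h|^2)$ and $Df=O(1+|h|)$.*

### 2.2 Modeling endogenous and exogenous actions

Users act organically with intensity
$$\lambda(t,h)=\mu(t)+\int k(t,x)\,h(dx).\tag{1}$$
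Here $\mu$ and $k$ are bounded and nonnegative, and $k(y,x)=0$ unless $t_y>t_x$. The model of [1] is the case $k((t,i),(s,j))=a_{ij}e^{-\omega(t-s)}$ for $t>s$.

Equivalently, each action $x$ independently has a Poisson process of children with intensity $k(\cdot,x)$ [22]. The *cascade* $C^x$ consists of $x$ and all its descendants. Its mean measure is $\Psi\delta_x$, where $\Psi=\sum_{j\ge0}k^j$. The series converges because $k$ is a bounded Volterra kernel. Let $\kappa=\sup_x\mathbb E|C^x|$. This number also controls the higher moments (proven in Appendix A).

**Proposition 2.** *For each integer $q\ge1$, $\sup_x\mathbb E|C^x|^q$ is at most a polynomial in $\kappa$ that depends only on $q$.*

## 3 Problem Formulation

In this section, we describe the incentives, state the problem and define $\rho$.

### 3.1 Steering endogenous actions

As in [1], the history is $Z=N+M$, where $N$ counts organic actions and $M$ counts incentivized ones. They have no common jumps, and their intensities are $\lambda(t,Z_{t-})$ and $u(t)$. A control $u$ is *admissible* if it is nonnegative, predictable, and satisfies $\mathbb E\int_0^T\|u\|^2dt<\infty$. The filtration may include randomization by the controller. Localization and Gronwall's inequality give $\mathbb E|Z_T|^2<\infty$.

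### 3.2 The (online) activity maximization problem

We work with a reward $R$, the negative of the loss, and maximize
$$U(u)=\mathbb E\Big[R(Z_T)-\int_0^Tc(t,u(t))\,dt\Big]\tag{2}$$
over admissible controls. A *modulus* is a bounded map $t\mapsto\sigma(t)$ into the symmetric positive semidefinite $n\times n$ matrices with nonnegative entries. We make two assumptions throughout.

**(A1)** The function $x\mapsto D_xR(0)$ is bounded, and $|D_xD_yR(h)|\le W(x,y)$ for all $x,y,h$, where $W$ is bounded and symmetric.

**(A2)** The cost $c(t,\cdot):\mathbb R_+^n\to[0,\infty]$ is convex and lower semicontinuous, with $c(t,0)=0$. Its conjugate $c^*(t,p)=\sup_{u\ge0}\{p^\top u-c(t,u)\}$ is finite and has a gradient $\psi(t,p)$. For some modulus $\sigma$,
$$|\psi(t,p)-\psi(t,p')|\le\sigma(t)\,|p-p'|.\tag{3}$$

By convex duality, $\psi(t,p)$ is the unique maximizer in the definition of $c^*$. In particular, $\psi\ge0$ and $\psi(t,0)=0$. Constraints are expressed by infinite costs.

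Every $\alpha$-strongly convex cost satisfies (3) with $\sigma=\alpha^{-1}\mathbf 1\mathbf 1^\top$. We call the cost *separable* if $c=\sum_ic_i(t,u_i)$, where $c_i(t,\cdot)$ is $s_i(t)$-strongly convex and the $s_i$ are bounded above and away from zero. In that case we take $\sigma=\operatorname{diag}(1/s_i)$.

Let $\sigma$ act on $L^2(X)$ by $(\sigma f)(t)=\sigma(t)f(t)$, and define
$$K=\Psi^\top W\Psi,\qquad \rho=\big\|\sigma^{1/2}K\sigma^{1/2}\big\|.\tag{4}$$
Thus $K(x,y)$ is the expected sum of $W$ over pairs drawn from independent cascades of $x$ and $y$. With $\|f\|_\sigma^2=\langle f,\sigma f\rangle$, we have $\|K\sigma f\|_\sigma\le\rho\|f\|_\sigma$.

We call an instance *positive quadratic* if the cost is separable and of the form $\frac12u^\top S(t)u$, with $\sigma=S^{-1}$, and
$$R(h)=R(0)+\int w\,dh+\frac12\iint W\,dh\,dh\tag{5}$$
with bounded $w,W\ge0$. The reward $\frac12\int\lambda^\top Q\lambda\,dt+\frac12\lambda(T)^\top F\lambda(T)$ of [1] has this form, with
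$$W(x,y)=\int_0^Tk(t,x)^\top Qk(t,y)\,dt+k(T,x)^\top Fk(T,y).$$
Diagonal $S$ is the case that [1] uses in practice. We discuss other $S$ in Section 5.2.

## 4 Stochastic Optimal Control Algorithm

In this section, we write the Hamilton–Jacobi–Bellman (HJB) equation on histories and solve it in the quadratic case. We then use that solution to control the general case, and finally derive the algorithm.

**Definition 3.** A *Hamiltonian with modulus $\sigma$* is a function $\mathcal H(t,p)$, differentiable in $p$, such that $\mathcal H(t,0)=0$, $\nabla\mathcal H(t,0)=0$, $\nabla\mathcal H\ge0$, and $\nabla\mathcal H$ satisfies (3). A function $V_t(h)$ is *regular* if it is $O(1+|h|^2)$ and has bounded second differences, uniformly in $t$. The HJB equation is
$$V_t(h)=R(h)+\int_t^T\Big[\lambda(s,h)^\top p(s,h)+\mathcal H\big(s,p(s,h)\big)\Big]ds,\qquad p(s,h)=D_sV_s(h).\tag{6}$$

Our problem corresponds to $\mathcal H=c^*$. Regularity implies $p=O(1+|h|)$.

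Let $\Pi_t$ denote multiplication by the indicator of times later than $t$. Put $\Psi_t=\sum_{j\ge0}(\Pi_tk)^j$ and $K_t=\Psi_t^\top W\Psi_t$. The following lemma solves the quadratic equation (proven in Appendix B).

**Lemma 4.** *If $\rho<1$, the kernels $P_t=\sum_{j\ge0}K_t(\sigma\Pi_tK_t)^j$ are symmetric and satisfy*
$$0\le P_t(x,y)\le K(x,y)+\frac{\|K(\cdot,x)\|_\sigma\|K(\cdot,y)\|_\sigma}{1-\rho},\tag{7}$$
$$P_t(x,y)=W(x,y)+\int_t^T\Big[k(s,x)^\top P_s(s,y)+k(s,y)^\top P_s(s,x)+P_s(s,x)^\top\sigma(s)P_s(s,y)\Big]ds.\tag{8}$$
*For the reward (5), Eq. 6 with $\frac12p^\top\sigma p$ in place of $\mathcal H$ has a regular solution $\bar V$ with*
$$D_t\bar V_t(h)=\beta(t)+\int P_t(t,y)\,h(dy).$$
*Here $\beta\ge0$ is the unique bounded solution of*
$$\beta(x)=w(x)+\tfrac12P_{t_x}(x,x)+\int_{t_x}^T\Big[\mu(s)^\top P_s(s,x)+\big(k(s,x)+\sigma(s)P_s(s,x)\big)^\top\beta(s)\Big]ds.\tag{9}$$

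Among all instances with the same $k$, $W$ and $\sigma$, this solution has the largest curvature (proven in Appendix C).

**Lemma 5.** *Let $\rho<1$, and let $V$ be a regular solution of (6) for a Hamiltonian with modulus $\sigma$. Then $|D_xD_yV_t(h)|\le P_t(x,y)$ for all $t,x,y,h$.*

Next, we price one extra action $x$. Given a rate $0\le v(s,Y,C)=O(1+|Y|+|C|)$, the *twin process* $(Y,C)$ starts from $(h,\delta_x)$ at time $t_x$. Points join $Y$ at rate $\lambda(s,Y)+v(s,Y,C)$, and they join $C$ at rate $\int k(s,y)\,C(dy)$. Hence $C_T$ has the law of $C^x$. The histories $Y$ and $Y+C$ are two copies of the network that receive the same incentivized actions. They satisfy the following identity (proven in Appendix D).

**Lemma 6.** *Let $V$ be a regular solution of (6) for a Hamiltonian $\mathcal H$, and put*
$$v^\circ(s,Y,C)=\int_0^1\nabla\mathcal H\big(s,(1-\theta)p(s,Y)+\theta p(s,Y+C)\big)\,d\theta.\tag{10}$$
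*For the twin process with any rate $v$,*
$$\mathbb E\big[R(Y_T+C_T)-R(Y_T)\big]=p(x,h)+\mathbb E\int_{t_x}^T(v-v^\circ)^\top\big[p(s,Y_s+C_s)-p(s,Y_s)\big]ds.\tag{11}$$

These lemmas lead to the optimal intensity (proven in Appendix E).

**Theorem 7.** *Suppose that $\rho<1$.*

1. *Eq. 6 with $\mathcal H=c^*$ has a unique regular solution $V$, and $\sup_uU(u)=V_0(0)$. The feedback*
$$u^*(t)=\psi\big(t,p(t,Z_{t-})\big)$$
*is admissible and optimal. Every optimal control satisfies this relation almost everywhere.*
2. *For the twin process with rate $v^\circ$, we have $p(x,h)=\mathbb E[R(Y_T+C_T)-R(Y_T)]$.*
3. *Adding an action $y$ to the history changes $u^*(t)$ by at most $\sigma(t)P_t(t,y)$, entrywise.*
4. *For a positive quadratic instance,*
$$u^*(t)=S(t)^{-1}\Big[\beta(t)+\int P_t(t,y)\,Z_{t-}(dy)\Big].$$

*Conversely, every positive quadratic instance with $\rho\ge1$ has $\sup_uU(u)=\infty$. If $R$ has bounded first differences, parts 1 and 2 hold for every value of $\rho$.*

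Part 4 extends the policy of [1]. For their kernel and reward, and for $t>t_x,t_y$, the substitution
$$P_t(x,y)=\int_0^tk(s,x)^\top Qk(s,y)\,ds-k(t,x)^\top H(t)k(t,y)$$
turns (8) into their Riccati equation for $H$.

For other rewards, part 2 expresses $p$ through its own values at later times. Algorithm 1 unrolls this relation to depth $m$. It requires *capped* rates, meaning that for some bounded $b\ge0$,
$$\psi(t,p)\le\bar u(t):=\sigma(t)b(t)\quad\text{for all }t,p.$$
We measure errors in units of $B=\|b\|_\sigma^2$, which we assume positive. For a separable cost, $B=\int\sum_is_i\bar u_i^2\,dt$, which is twice the quadratic cost of running at the caps.

Caps often involve no loss. Suppose that $\rho<1$, the cost is separable, and $D_xR\le w(x)$ for some bounded $w\ge0$. Part 2 gives $p\le\Psi^\top w$. Imposing the cap $b=\Psi^\top w$ therefore changes neither $\sigma$ nor the optimal control.

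> **Algorithm 1: Tweedle**, with depth $m$ and sample size $J$.
>
> **Online routine.** At each point $(t,i)$ of a Poisson process with intensity $\bar u$:
> 1. Compute $\hat p_j=\mathrm{Price}(m,(t,j),Z_{t-})$ for all $j\in[n]$.
> 2. Incentivize user $i$ with probability $\psi_i(t,\hat p)/\bar u_i(t)$.
>
> **Price**$(m,x,h)$. If $m=0$, return $0$. Otherwise return the mean of $J$ independent runs of the following steps.
> 1. Start $(Y,C)$ from $(h,\delta_x)$ at time $t_x$, with the organic rates of the twin process.
> 2. At each point $(s,i)$ of a Poisson process on $(t_x,T]\times[n]$ with intensity $\bar u$:
>    - compute $q_j=\mathrm{Price}(m-1,(s,j),Y_{s-})$ and $q'_j=\mathrm{Price}(m-1,(s,j),Y_{s-}+C_{s-})$ for all $j$;
>    - draw $\theta$ uniformly from $[0,1]$;
>    - add $(s,i)$ to $Y$ with probability $\psi_i(s,(1-\theta)q+\theta q')/\bar u_i(s)$.
> 3. Output $R(Y_T+C_T)-R(Y_T)$.
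>
> Every call uses fresh randomness.

By Lemmas 5 and 6, errors pass from one level of the recursion to the next through the operator
$$(\mathcal Gf)(x)=\int_{t_x}^TG(s,x)^\top\sigma(s)f(s)\,ds,\qquad G(s,x)=\mathbb E\int_{t_y\le s}P_s(s,y)\,C^x(dy).$$
Its powers decay throughout the range $\rho<1$ (proven in Appendix F).

**Lemma 8.** *If $\rho<1$ and $b\ge0$, then $\|\mathcal G^mb\|_\sigma\le\frac{\rho^m}{1-\rho}\|b\|_\sigma$ for all $m\ge1$.*

Let the *size* $\Lambda\ge2$ be an upper bound on $n$, $T$, $\kappa$, $1/B$, and the supremum norms of $\mu$, $k$, $W$, $\sigma$, $b$ and $x\mapsto D_xR(0)$. We count each arithmetic operation, random draw, and evaluation of $\mu$, $k$, $\bar u$, $\psi$ or $R$ as one step. The algorithm has the following guarantee (proven in Appendix G).

**Theorem 9.** *Suppose that rates are capped and $\rho<1$, and put $\Lambda'=\Lambda/(1-\rho)$. There is an absolute constant $\gamma$ such that, for every $m\ge1$ and $J=\lceil(\Lambda')^{\gamma m}\rceil$, Algorithm 1 implements an admissible control $\hat u$ with*
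$$\sup_uU(u)-U(\hat u)\le\Big(\frac{\rho^{2m}}{(1-\rho)^2}+2^{-m}\Big)B.$$
*Its expected number of steps over the whole time window is $(\Lambda')^{O(m^2)}$.*

For $\rho$ bounded away from one, error $\varepsilon B$ thus takes $\Lambda^{O(\log^2(1/\varepsilon))}$ steps. An absolute error $\delta$ takes time quasi-polynomial in $\Lambda/\delta$. In both cases the comparison is with all admissible controls, including those that use the entire history.

## 5 Sharpness and Examples

### 5.1 The computational threshold

With caps, the optimal value is finite for every $\rho$. The point $\rho=1$ then marks a change in complexity (proven in Appendix H).

**Theorem 10.** *Fix $\rho_0>0$, and consider the instances with separable costs, capped rates and $\rho\le\rho_0$.*

1. *If $\rho_0\le1$, then for every $\varepsilon>0$ some online algorithm attains $\sup_uU(u)-\varepsilon B$ in expected time polynomial in $\Lambda$.*
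2. *If $\rho_0>1$, then for some $\varepsilon>0$ no randomized polynomial-time algorithm does so, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even for explicitly given quadratic rewards with rational coefficients.*

### 5.2 Examples

**Tracking and saturation.** Let $R=\int\sum_if_i(\lambda_i(t))\,dt$ with $|f_i''|\le q$. This includes least-squares tracking, $f_i(\lambda)=-(\lambda-\lambda_i^\circ)^2$, and the utility $\log(1+\lambda)$. In both cases $D_xR$ is bounded above.

Let $k=A\varphi(t-s)$ for any bounded profile $\varphi\ge0$, such as a power law, and suppose that $\alpha=\|A\|\int_0^\infty\varphi<1$. Let the cost be separable with $s_i\ge s_0$. We may take $W=q\,k^\top k$, and Young's inequality gives $\|k\|\le\alpha$. Hence
$$\rho\le\frac q{s_0}\Big(\frac{\alpha}{1-\alpha}\Big)^2,\qquad\kappa\le\frac{\sqrt n}{1-\alpha}.$$
The bound on $\rho$ depends on neither the number of users nor the horizon.

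**Minimax loss.** Let $R=\int\min_i\lambda_i(t)\,dt$. Adding an action $x$ raises the integrand by an amount in $[0,\|k(t,x)\|_\infty]$. So (A1) holds with
$$W(x,y)=\int_0^T\min\{\|k(t,x)\|_\infty,\|k(t,y)\|_\infty\}\,dt.$$
The first differences are bounded, so Theorem 7 characterizes the optimal intensity for every $\rho$. For separable costs and $\rho<1$, Theorem 9 approximates it.

**Coupled costs.** The theorem in [1] is also stated for nondiagonal $S$ with nonnegative entries, but there its formula can be infeasible. Take $S=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, $A=\operatorname{diag}(1,0)$ and $F=I$. Near the final time, the formula gives $u_1>0$ and $u_2=-u_1/2$. For positive definite $S$ and $\rho<1$, Theorem 7 gives the correct policy, in which $\psi(p)=\arg\max_{u\ge0}\{p^\top u-\frac12u^\top Su\}$.

## 6 Conclusions

We extended optimal activity maximization from quadratic losses and exponential kernels to general losses, constrained costs and time-varying influence. The threshold at which the quadratic problem becomes unbounded is also the threshold at which the general capped problem becomes hard.

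The results are theoretical, and we have run no experiments. The exponent in Theorem 9 is large, and we do not know whether the dependence on $1/\varepsilon$ can be made polynomial. The hardness result is a worst-case statement, so particular losses may remain tractable for $\rho>1$.

## A Proof of Propositions 1 and 2

Along each path,
$$f_T(Z_T)-f_t(h)=-\int_t^Ta_s(Z_s)\,ds+\sum_zD_zf_{t_z}(Z_{t_z-}),$$
where $z$ runs over the new points. Under either set of hypotheses, $\mathbb E\int\nu^\top|D_sf_s(Z_s)|\,ds<\infty$. The sum therefore has the same mean as its compensator, which proves Proposition 1. The same argument applies to a pair of histories.

For Proposition 2, let $m_q(x)=\mathbb E|C^x|^q$. This function is bounded, by comparison with a linear birth process. The variable $|C^x|-1$ is compound Poisson, with $j$th cumulant $(k^\top m_j)(x)\le m_j(x)$. Expressing moments through cumulants gives $m_q=k^\top m_q+F_q$, where $F_q$ is a fixed polynomial in the cumulants of order less than $q$. Hence $m_q=\Psi^\top F_q\le\kappa\sup F_q$, and induction on $q$ finishes the proof. ∎

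## B Proof of Lemma 4

A *block* from $x$ to $y$ is a sequence $x=x_0,\dots,x_r,y_q,\dots,y_0=y$ with $r,q\ge0$. Its weight is
$$\prod_{j=1}^rk(x_j,x_{j-1})\cdot W(x_r,y_q)\cdot\prod_{j=1}^qk(y_j,y_{j-1}).$$
A *walk* is a nonempty sequence of blocks in which each block starts at the time at which the previous one ends. The two actions $(s,i)$ and $(s,j)$ where consecutive blocks meet form a *junction*, of weight $\sigma_{ij}(s)$. The weight of a walk is the product of the weights of its blocks and junctions.

All vertices other than the two ends are *inner*. The *total weight* of a family of walks is obtained by summing over shapes and inner users and integrating over inner times, with one time variable per junction. All terms are nonnegative, so they may be rearranged freely.

By definition, $P_t(x,y)$ is the total weight of the walks from $x$ to $y$ whose inner vertices are all later than $t$. Reversing walks gives symmetry. Dropping the time restriction gives
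$$P_t(x,y)\le K(x,y)+\sum_{j\ge0}\big\langle K(\cdot,x),\sigma(K\sigma)^jK(\cdot,y)\big\rangle,$$
which implies (7).

To prove (8), note that the walk without inner vertices contributes $W(x,y)$. In any other walk, let $s$ be the earliest inner time. Outside a null set it belongs to one junction or to one other inner vertex, and there are three cases.

- It belongs to a junction. Cutting the walk there gives $P_s(s,x)^\top\sigma(s)P_s(s,y)$.
- It belongs to a vertex $x_j$, $j\ge1$, of some block. For the weight to be nonzero, $x_{j-1}$ must be earlier than $s$, so it is the end $x$ of the walk. Removing that end gives $k(s,x)^\top P_s(s,y)$.
- It belongs to a vertex $y_j$, $j\ge1$. Symmetrically, this gives $k(s,y)^\top P_s(s,x)$.

Each operation is a bijection onto the walks counted by the stated term. Integrating over $s$ proves (8).

Eq. 9 is a linear Volterra equation with bounded nonnegative data. Its Neumann series therefore gives a unique bounded solution, and that solution is nonnegative. Let $g_t(x)$ be $w(x)$ plus the integral in (9) taken over $(t,T]$, and put
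$$\bar V_t(h)=R(0)+\int_t^T\big(\mu^\top\beta+\tfrac12\beta^\top\sigma\beta\big)ds+\int g_t\,dh+\frac12\iint P_t\,dh\,dh.$$
Since $\beta(x)=g_{t_x}(x)+\frac12P_{t_x}(x,x)$, the vector $D_t\bar V_t$ is as claimed. In (6), the terms of degree two in $h$ agree by (8). The terms of degree one and zero agree by construction. ∎

## C Proof of Lemma 5

Fix $x,y$ and put $f=D_xD_yV$. At a given $(s,h)$, write
$$p=p(s,h),\qquad a=D_xp,\qquad a'=D_yp,\qquad d=D_sf_s.$$
Then $p(s,h+\delta_x+\delta_y)=p+a+a'+d$. Since $\lambda$ is affine in $h$,
$$D_xD_y(\lambda^\top p)=\lambda(s,h+\delta_x+\delta_y)^\top d+k(s,x)^\top a'+k(s,y)^\top a.$$
For the nonlinear term,
$$D_xD_y\mathcal H(p)=d^\top\!\int_0^1\nabla\mathcal H(p+a+a'+\theta d)\,d\theta+a^\top\!\int_0^1\big[\nabla\mathcal H(p+a'+\theta a)-\nabla\mathcal H(p+\theta a)\big]d\theta.$$
By (3), the last summand is at most $|a|^\top\sigma|a'|$ in absolute value.

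Let $\nu(s,h)$ be the total coefficient of $d$ in these two displays. It is nonnegative and $O(1+|h|)$, so it is a valid intensity. Apply $D_xD_y$ to (6), and use Proposition 1 with this intensity. The terms containing $d$ cancel, leaving
$$|f_t(h)|\le W(x,y)+\mathbb E\int_t^T\Big[k(s,x)^\top|a'|+k(s,y)^\top|a|+|a|^\top\sigma|a'|\Big]ds.$$

Let $\delta(t)$ be the supremum of $(|D_xD_yV_s(h)|-P_s(x,y))^+$ over $s\ge t$ and all $x,y,h$. This function is monotone, and it is bounded because $V$ is regular. We have
$$|a|\le P_s(s,x)+\delta(s)\mathbf 1,\qquad|a'|\le P_s(s,y)+\delta(s)\mathbf 1.$$
By (8) and the boundedness of $k$, $P$, $\sigma$ and $\delta$, it follows that $\delta(t)\le\text{const}\cdot\int_t^T\delta(s)\,ds$. Gronwall's inequality gives $\delta=0$. ∎

## D Proof of Lemma 6

Put $f_s(Y,C)=V_s(Y+C)-V_s(Y)$, $p=p(s,Y)$ and $p'=p(s,Y+C)$. By (10), $\mathcal H(p')-\mathcal H(p)=(v^\circ)^\top(p'-p)$. Subtracting (6) at $Y$ from (6) at $Y+C$ therefore gives the integrand
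$$\big(\lambda(s,Y)+v^\circ\big)^\top(p'-p)+\Big(\int k(s,y)\,C(dy)\Big)^\top p'.$$
Adding $(s,i)$ to $Y$ changes $f_s$ by $p'_i-p_i$, and adding it to $C$ changes $f_s$ by $p'_i$. The compensator of these jumps is thus the same expression with $v$ in place of $v^\circ$. Since $f_{t_x}(h,\delta_x)=p(x,h)$, Proposition 1 yields (11). ∎

## E Proof of Theorem 7

**Comparison.** Let $V$ be a regular solution for $(R,\mathcal H)$, where $\mathcal H$ is a Hamiltonian. Let $V'$ be a regular solution for $(R',\mathcal H')$, where $\mathcal H'$ has at most quadratic growth, and put $p'=D_sV'_s$. We claim that $V\le V'$ whenever $R\le R'$ and $\mathcal H(s,p')\le\mathcal H'(s,p')$ for all $s,h$.

Indeed, apply Proposition 1 to $V'-V$ with intensity $\lambda+\int_0^1\nabla\mathcal H((1-\theta)p+\theta p')\,d\theta$. This gives
$$(V'-V)_t(h)=\mathbb E\Big[(R'-R)(Z_T)+\int_t^T(\mathcal H'-\mathcal H)\big(s,p'(s,Z_s)\big)ds\Big]\ge0.$$
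In particular, regular solutions are unique.

**Truncation.** For integers $L\ge1$, define $g_L$ on $[0,\infty)$ by
$$g_L(0)=0,\qquad g_L'(r)=\min\{1,(2-L^{-1}\log r)^+\}.$$
Let $\mathcal H_L=g_L\circ c^*$. These functions are bounded, increase with $L$, and equal $c^*$ wherever $c^*\le e^L$.

Put $\bar\sigma=\sup_t\|\sigma(t)\|$. Since $c^*\ge0$ has a $\bar\sigma$-Lipschitz gradient, $\|\psi\|^2\le2\bar\sigma c^*$. Hence $\nabla\mathcal H_L=g_L'(c^*)\psi$ is nonnegative and bounded. Moreover, $r|g_L''(r)|\le1/L$. Along any segment with direction $d$, the derivative of $\partial_i\mathcal H_L$ is therefore bounded in absolute value by
$$(\sigma|d|)_i+(2\bar\sigma/L)\|d\|_1.$$
So $\mathcal H_L$ is a Hamiltonian with modulus $\sigma_L=\sigma+(2\bar\sigma/L)\mathbf 1\mathbf 1^\top$.

**The truncated equation.** Let $Z^{t,h}$ be the uncontrolled process started from $h$ at time $t$. Put $\mathcal T_{t,s}F(h)=\mathbb EF(Z_s^{t,h})$ and $V^0_t=\mathcal T_{t,T}R$. Adding $x$ to $h$ adds to the process an independent subset of a cascade $C^x$. Hence $|D_xD_yV^0_t|\le K(x,y)$, and $V^0$ is regular.

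The map
$$\Phi\longmapsto\int_t^T\mathcal T_{t,s}\Big[\mathcal H_L\big(s,D_s(V^0_s+\Phi_s)\big)\Big](h)\,ds$$
preserves bounded Borel functions of $(t,h)$. For large $\zeta$, it is a contraction in the norm $\sup_te^{-\zeta(T-t)}\|\Phi_t\|_\infty$. Let $\Phi$ be its fixed point. Then $V^L=V^0+\Phi$ is regular, because $\Phi$ is bounded.

Conditioning on the first jump gives the backward equation
$$\mathcal T_{t,s}F=F+\int_t^s\lambda(r,\cdot)^\top D_r\mathcal T_{r,s}F\,dr.$$
Together with Fubini's theorem, this shows that $V^L$ solves (6) for $\mathcal H_L$.

If $R$ has bounded first differences, Lemma 6 with $v=v^\circ$ gives $|D_tV^L_t|\le\kappa\sup|DR|$ in each coordinate, for every $L$. The truncation is then inactive for large $L$. So $V^L$ solves (6) for $c^*$, whatever the value of $\rho$.

**Removing the truncation when $\rho<1$.** By (A1) and telescoping, $R$ is at most the reward (5) with $w(x)=|D_xR(0)|$. Let $\bar V$ be the corresponding solution from Lemma 4. We have $D_t\bar V_t\ge0$, and $\mathcal H_L(p)\le c^*(p)\le\frac12p^\top\sigma p$ for $p\ge0$. Comparison gives
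$$V^1\le V^2\le\dots\le\bar V.$$
The limit $V$ has quadratic growth. For fixed $h$, the vectors $D_sV_s^L(h)$ are bounded uniformly in $s$ and $L$. By dominated convergence, $V$ solves (6) for $c^*$.

Since $\sigma_L^{1/2}\to\sigma^{1/2}$ uniformly, there is an $L_0$ for which (4), computed with $\sigma_{L_0}$, is below one. Every $\mathcal H_L$ with $L\ge L_0$ has modulus $\sigma_{L_0}$. Lemma 5 therefore bounds the second differences of these $V^L$ uniformly, and $V$ is regular.

**Verification.** For any admissible $u$, Proposition 1 gives, with $p=p(t,Z_{t-})$,
$$V_0(0)-U(u)=\mathbb E\int_0^T\big[c^*(t,p)-p^\top u+c(t,u)\big]dt.\tag{12}$$
The integrand is nonnegative, and it vanishes exactly when $u=\psi(t,p)$. This feedback is nonnegative and $O(1+|Z_{t-}|)$, so it is admissible. This proves part 1.

Part 2 is Lemma 6 with $v=v^\circ$. Part 3 follows from (3) and Lemma 5 applied to $V$. In a positive quadratic instance, $c^*(p)=\frac12p^\top\sigma p$ and $\psi(p)=\sigma p$ for $p\ge0$. Hence $V=\bar V$, which proves part 4.

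**The converse.** Consider a positive quadratic instance with $\rho\ge1$. The operator in (4) is compact and symmetric, with a nonnegative kernel. Its norm is therefore an eigenvalue with a nonnegative eigenfunction. This yields a bounded nonzero $e\ge0$ with $Ke=\rho Se$.

Since $\langle e,Ke\rangle>0$, there is a time $\tau$ such that $\int_{t_x\le\tau}K(y,x)e(x)\,dx>0$ on a set $E$ of positive measure consisting of actions $y$ later than $\tau$. For $a>0$, use the control $u=ae+v$, where
$$\xi(y)=\int_{t_x\le\tau}K(y,x)\big(M(dx)-ae(x)\,dx\big),\qquad v=\Pi_\tau\sigma\xi^+.$$
Then $M$ is Poisson up to time $\tau$ and conditionally Poisson afterwards.

Given $M$, its points have independent cascades. In (5), keep only the pairs of actions from two different cascades of this kind. Using $\mathbb E\xi=0$, we obtain
$$\mathbb ER(Z_T)-R(0)\ge\frac12\,\mathbb E\sum_{x\ne y\in M}K(x,y)=\mathbb E\Big[\frac12\langle u,Ku\rangle+\langle\xi,v\rangle\Big].$$
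Since $(K-S)e\ge0$ and $Kv\ge0$, we have $\langle u,(K-S)u\rangle\ge-\langle v,Sv\rangle$. Therefore
$$U(u)\ge R(0)+\tfrac12\,\mathbb E\|\Pi_\tau\xi^+\|_\sigma^2.$$
For $y\in E$, the variable $\xi(y)/\sqrt a$ converges in law to a nondegenerate centered Gaussian as $a\to\infty$. By Fatou's lemma, $U(u)\to\infty$. ∎

## F Proof of Lemma 8

We use the walks of Appendix B. Expand the mean measure of $C^x$ in powers of $k$. Each term of $G(s,x)_i$ then consists of a chain of descendants from $x$ to some $y$ with $t_y\le s$, followed by a walk from $y$ to $(s,i)$ whose inner vertices are later than $s$.

Together these form a walk from $x$ to $(s,i)$ whose junctions are all later than $s$. The walk determines $y$ as the last vertex of its initial chain with time at most $s$. So $G(s,x)_i$ is at most the total weight of such walks.

Consequently, $\mathcal G^mb(x)$ is bounded by the total weight of concatenations of $m$ such walks, ending at times $s_1<\dots<s_m$, with the last vertex integrated against $\sigma b$. Each concatenation is a walk with at least $m$ blocks.

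The concatenation determines where it was joined. List its junction times in their order along the walk, and append the final time $s_m$. Then $s_1$ is the smallest entry, $s_2$ is the smallest entry to the right of $s_1$, and so on. Thus no walk is counted twice, and
$$0\le\mathcal G^mb\le\sum_{j\ge m}(K\sigma)^jb.$$
The entries of $\sigma$ are nonnegative, so $\|\cdot\|_\sigma$ is monotone on nonnegative functions. Summing the bounds $\rho^j\|b\|_\sigma$ completes the proof. ∎

## G Proof of Theorem 9

In this proof we write $\Lambda$ for $\Lambda'$. By (7), $\sup P\le\Lambda^{O(1)}$.

In a run of $\mathrm{Price}(m,x,h)$, the size $|Y_T|+|C_T|$ is dominated by the total size of independent cascades. Their roots are $x$, the points of $h$, and a Poisson process with intensity $\mu+\bar u$. Proposition 2 and Minkowski's inequality give
$$\big\||C_T|\big\|_{L^4}\le\Lambda^{O(1)},\qquad\big\|1+|Y_T|+|C_T|\big\|_{L^4}\le\Lambda^{O(1)}(1+|h|).\tag{13}$$
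These bounds are uniform in $m$. Likewise, $\||Z_T|\|_{L^4}\le\Lambda^{O(1)}$ under any capped control.

**Error of the prices.** Let $\hat p_m(x,h)$ be the output of $\mathrm{Price}(m,x,h)$, and let $e_m(x,h)=\|\hat p_m(x,h)-p(x,h)\|_{L^2}$. We show by induction on $m\ge1$ that
$$e_m(x,h)\le\mathcal G^mb(x)+\eta_m(1+|h|),\tag{14}$$
where $\eta_0=0$ and $\eta_m=\Lambda^{\gamma_1}(\eta_{m-1}+J^{-1/2})$ for an absolute constant $\gamma_1$.

By (A1), the output of one run is at most $\Lambda|C_T|(1+|Y_T|+|C_T|)$ in absolute value. By (13), the standard deviation of $\hat p_m(x,h)$ is then at most $J^{-1/2}\Lambda^{O(1)}(1+|h|)$.

Each run is a twin process with rate $v=\mathbb E\,\psi(s,(1-\theta)q+\theta q')$, where the mean is over $\theta$ and the recursive calls. We claim that
$$|v-v^\circ|\le\sigma(s)\Big[\mathcal G^{m-1}b(s)+\eta_{m-1}(1+|Y|+|C|)\mathbf 1\Big].$$
For $m=1$, this holds because both rates lie between $0$ and $\sigma b$. For $m>1$, it follows from (3) and the induction hypothesis.

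Lemma 5 and telescoping give
$$|p(s,Y_s+C_s)-p(s,Y_s)|\le\int P_s(s,y)\,C_s(dy),$$
and the right side has mean $G(s,x)$. Insert the last two bounds into (11) and use (13). The bias of $\hat p_m(x,h)$ is at most
$$\mathcal G^mb(x)+\eta_{m-1}\Lambda^{O(1)}(1+|h|).$$
This proves (14), and $\eta_m\le\Lambda^{O(m)}J^{-1/2}$.

**Error of the control.** The online routine has intensity $\hat u(t)=\mathbb E\,\psi(t,\hat p_m(t,h))$, evaluated at $h=Z_{t-}$. It is bounded, hence admissible.

We use the convexity of $c$ and the identity $c(\psi(\hat p))=\hat p^\top\psi(\hat p)-c^*(\hat p)$. At $u=\hat u$, the integrand of (12) is at most
$$\mathbb E\big[c^*(p)-c^*(\hat p_m)-\psi(\hat p_m)^\top(p-\hat p_m)\big]\le\tfrac12\,\mathbb E\,|p-\hat p_m|^\top\sigma|p-\hat p_m|\le\tfrac12\,e_m^\top\sigma e_m.$$
The first inequality is (3) integrated along a segment, and the second is Cauchy–Schwarz. By (14),
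$$V_0(0)-U(\hat u)\le\|\mathcal G^mb\|_\sigma^2+\Lambda^{O(m)}/J.$$
Lemma 8 bounds the first term by $\rho^{2m}B/(1-\rho)^2$. Since $B\ge1/\Lambda$, the second term is at most $2^{-m}B$ when $\gamma$ is large enough.

**Running time.** The children of a point can be generated in $\Lambda^{O(1)}$ expected steps, by thinning a Poisson process of rate $\Lambda$ on $X$. Candidates for incentives arrive at total rate $\Lambda^{O(1)}$. Each candidate triggers $2n$ calls on histories of size at most $|Y_{s-}|+|C_{s-}|$.

By (13) and induction, a call of depth $m$ takes at most $A_m(1+|h|)$ expected steps, where $A_0=O(1)$ and $A_m\le J\Lambda^{O(1)}(1+A_{m-1})$. Hence $A_m\le\Lambda^{O(m^2)}$. The online routine multiplies this by $\Lambda^{O(1)}$. ∎

## H Proof of Theorem 10

**Part 1.** We may assume that $\varepsilon\le1$. The range of $\psi(t,\cdot)$ is dense in the set where $c(t,\cdot)$ is finite, so every control of finite cost respects the caps.

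Add $\frac\varepsilon2\sum_is_iu_i^2$ to the cost. This lowers every finite value of $U$ by an amount in $[0,\varepsilon B/2]$. It replaces $\rho$ by $\rho/(1+\varepsilon)\le1/(1+\varepsilon)$, and $B$ by $(1+\varepsilon)B\le2B$. Apply Theorem 9 to the new instance, with $m=O(\varepsilon^{-1}\log(2/\varepsilon))$ chosen so that the factor multiplying $B$ is at most $\varepsilon/4$. The total error is at most $\varepsilon B$.

**Part 2.** We use the following result [23]: for some $\gamma_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph within a factor $1-\gamma_0$.

Take a cubic graph on $[n]$, with Laplacian $\Delta$ and maximum cut $\mathrm{mc}\ge3n/4$. Fix a rational $\delta\in(0,1/6]$ with $1+6\delta\le\rho_0$, and an integer $L\ge1$. Let $T=1$ and $\mu=k=0$. Let the cost be $\frac12\|u\|^2$ on $[0,L]^n$ and infinite elsewhere. Writing $z_i$ for the number of actions of user $i$, put
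$$R=\tfrac12z^\top(I+\delta\Delta)z.$$
We may take $W((t,i),(s,j))=|(I+\delta\Delta)_{ij}|$. This matrix has constant row sums $1+6\delta$, so $\rho=1+6\delta$. Also $B=nL^2$, and the size is $O(n)$ for fixed $L$.

Consider any control with values in $[0,L]^n$, and let $v=\int_0^1u\,dt$. Each $z_i-v_i$ is the final value of a compensated counting process, so $\mathbb E(z_i-v_i)^2\le L$. Since $\|I+\delta\Delta\|\le2$ and $\|v\|\le L\sqrt n$,
$$\Big|\mathbb ER-\tfrac12\mathbb E\,v^\top(I+\delta\Delta)v\Big|\le2nL^{3/2}+nL\le3nL^{3/2}.$$
The cost is at least $\frac12\|v\|^2$. Therefore
$$U(u)\le\tfrac\delta2\,\mathbb E\,v^\top\Delta v+3nL^{3/2}.$$

On the other hand, use rate $L$ on one side of a maximum cut and rate zero on the other. As $R$ is convex in $z$, Jensen's inequality gives $U\ge\frac\delta2L^2\,\mathrm{mc}$. So any control within $\varepsilon B$ of the optimum satisfies
$$\mathbb E\,v^\top\Delta v/L^2\ge\mathrm{mc}-\tfrac2\delta\big(\varepsilon+3L^{-1/2}\big)n.$$

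Run such a control. Then place each vertex $i$ independently on the first side with probability $a_i=\min\{z_i/L,1\}$. We have $\mathbb E|a_i-v_i/L|\le L^{-1/2}$. Given $z$, an edge $ij$ is cut with probability $a_i+a_j-2a_ia_j$. On $[0,1]^2$, this function is 1-Lipschitz in each argument and is at least $(a_i-a_j)^2$. There are $3n/2$ edges, so the expected cut is at least
$$\mathrm{mc}-\Big[\tfrac2\delta\big(\varepsilon+3L^{-1/2}\big)+3L^{-1/2}\Big]n.$$

Choose $L$ large and $\varepsilon$ small, depending only on $\delta$ and $\gamma_0$, so that this is at least $(1-\gamma_0/4)\,\mathrm{mc}$. By Markov's inequality, the cut has size at least $(1-\gamma_0)\,\mathrm{mc}$ with probability at least $3/4$. A polynomial-time algorithm with error $\varepsilon B$ would therefore give $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
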